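\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cZ}{\mathcal{Z}}
\DeclareMathOperator{\rad}{rad}
\DeclareMathOperator{\Vol}{Vol}

\title{\bf List-Decodable Codes Determine the Communication Cost of Distributed Least Squares for Boolean Equations, up to Polynomial Factors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we study least squares solutions of a possibly unsatisfiable system of Boolean equations in $m$ variables. Each of the $n$ nodes of a connected network holds one arbitrary satisfiable equation. The residual of an assignment is its mean squared Euclidean distance, or equivalently its mean Hamming distance, to the local solution sets. With local computation unrestricted, we determine the number of bits needed to minimize the residual within an additive error $r$, for all $n\ge2$, $m$ and $r$. Up to factors polynomial in $n$ and $m$, it is the size of the largest binary code that is average-radius list-decodable with radius $r$ and list size $n-1$. The upper bound is deterministic and uses polynomially many broadcasts. The lower bound holds for randomized algorithms on satisfiable systems. The result comes from a general theorem: when every node holds an arbitrary set of options and one option per node must be selected, the cost is governed by the largest embedded instance of unique disjointness.

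We also find how large a network must be to reach error $\delta m$, for fixed $0<\delta<1/2$, under differential privacy with a fixed budget. When single local solutions are protected, $O(m)$ nodes suffice for satisfiable systems, but $2^{\Omega(m)}$ nodes are needed in general. When whole equations are protected, the threshold is $2^{(1-H(\delta)+o(1))m}$ nodes, where $H$ is the binary entropy.
\end{abstract}

\section{Introduction}

Constraints collected by different agents often contradict each other. For linear equations the standard remedy is a least squares solution, which a network can compute by exchanging short vectors \cite{yang}. For Boolean equations, Qi, Li, Jing, Wang, Proutiere and Shi \cite{qi} gave distributed algorithms that find exact solutions and detect unsatisfiability, using messages of dimension $2^m$ for $m$ variables. They asked for a counterpart of least squares solutions for unsatisfiable systems, and for an analysis of the number of bits communicated.

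Behind both questions is the issue of how far distributed convex computation extends to discrete problems. Exact solving contains set disjointness on $2^m$ points, so it needs exponential communication \cite{beopv}. We determine how much is saved by accepting an approximate solution, and what privacy then costs.

\subsection{Least Squares Solutions over a Network}

Let $\mathrm G$ be a connected graph on the nodes $1,\dots,n$, where $n\ge2$. Node $i$ alone knows an equation $f_i(x)=\sigma_i$ in the unknown $x\in\{0,1\}^m$. Its solution set $S_i$ is an arbitrary nonempty subset of $\{0,1\}^m$. The system is satisfiable if $\bigcap_iS_i\neq\emptyset$.

The squared Euclidean distance between two assignments is their Hamming distance $d$. The least squares residual is therefore
\begin{equation}\label{eq:res}
L(x)=\frac1n\sum_{i=1}^n\min_{s\in S_i}\|x-s\|_2^2=\frac1n\sum_{i=1}^n d(x,S_i),
\qquad L^*=\min_{x\in\{0,1\}^m}L(x).
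\end{equation}
For $r\ge0$, we call $x\in\{0,1\}^m$ an \emph{$r$-approximate least squares solution} if $L(x)\le L^*+r$.

\begin{definition}[Distributed Algorithm and Its Cost]\label{def:alg}
The nodes know $\mathrm G$, their own indices and the parameters of the problem. Local computation is unrestricted. Nodes send bits to their neighbors, and the bits sent so far determine who sends next. The algorithm ends with a broadcast of its output. Its cost is the worst-case total number of bits sent. A randomized algorithm may use private and shared coins, and must succeed with probability at least $2/3$ on each input.
\end{definition}

A broadcast of $b$ bits along a spanning tree costs $(n-1)b$. The \emph{transcript} consists of all messages and the shared coins, and is assumed to take countably many values.

\begin{definition}[Differential Privacy]\label{def:dp}
Two systems are adjacent if one arises from the other by replacing one element of one set $S_i$ by a point outside that set. An algorithm is $\epsilon$-private if the probability of each transcript changes by a factor of at most $e^\epsilon$ between any two adjacent systems. It is strongly $\epsilon$-private if the same holds whenever one set $S_i$ is changed arbitrarily.
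\end{definition}

The first notion is the one used in \cite{qi}. The second protects the whole equation of a node.

\subsection{Contributions}

Let $A_n(m,r)$ be the largest size of a subset of $\{0,1\}^m$ in which any $n$ distinct points have mean distance greater than $r$ from every $x\in\{0,1\}^m$. In the model of Definition~\ref{def:alg} we prove the following.

\begin{itemize}
\item[(i)] Finding an $r$-approximate least squares solution costs $A_n(m,r)$ bits, up to factors polynomial in $n$ and $m$ (Theorem~\ref{thm:ls}). The analogous statement holds for minimizing an average of integer-valued $1$-Lipschitz functions on any finite metric space with integer distances.

\item[(ii)] Let $r=\delta m$ with fixed $0<\delta<1/2$. For two nodes, the exponent of the cost is the optimal rate of binary codes with relative distance $2\delta$. For fixed $n$, the cost is exponential if $\delta$ is below an explicit threshold $\tau_n$, and polynomial if $\delta$ is above it. If $n\to\infty$ and $\log n=o(m)$, the exponent is $1-H(\delta)$ (Theorem~\ref{thm:exp}).

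\item[(iii)] Suppose every node holds an arbitrary set of $\ell$-bit options, and the network must select one option per node. For every gap problem of this kind, the cost equals the size of the largest embedded instance of unique disjointness, up to factors polynomial in $n$ and $\ell$ (Theorem~\ref{thm:gap}). This is the source of (i). It also shows that randomization saves at most a polynomial factor for any such objective and approximation guarantee (Corollary~\ref{cor:derand}).

\item[(iv)] Fix $\epsilon>0$ and $0<\delta<1/2$. An $\epsilon$-private algorithm reaches error $\delta m$ on satisfiable systems with $O(m)$ nodes, but needs $2^{\Omega(m)}$ nodes on general systems (Theorem~\ref{thm:dp}). Under strong privacy, the number of nodes needed has exponent exactly $1-H(\delta)$ (Theorem~\ref{thm:strong}).
\end{itemize}

The algorithms in (i)--(iii) come with no privacy guarantee, and they are not computationally efficient.

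\subsection{Related Work}

The objective \eqref{eq:res} is known in artificial intelligence as distance-based belief merging \cite{kpp}. The communication complexity of distributed optimization goes back to Tsitsiklis and Luo \cite{tl}, and \cite{vww} treats linear systems, regression and linear programming. Those problems are convex. Without convexity, the obvious method is to evaluate the objective on a covering code, at cost about $2^{(1-H(\delta))m}$. Our results show that this exponent is right for large networks and can be far too high for small ones.

Unique disjointness was introduced in \cite{ams}, and its randomized complexity was settled in \cite{gronemeier,jayram}. Reducing from it is a standard way to prove hardness of approximation, as in Nisan's work on packing and covering \cite{nisan}. Our communication lower bounds are reductions of this standard kind. The new part is the algorithm, which shows that these reductions are always nearly tight.

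That algorithm follows a pattern from the hypergraph container method \cite{bms,st,cs}: a few announced elements certify that many other elements are absent. The container lemma of Campos and Samotij \cite{cs} suggested to us that a bound linear in the code size should hold. Related two-party arguments are the clique versus independent set protocol \cite{yannakakis} and the disambiguation of partial concept classes \cite{ahhm}. Our proof is a direct hybrid argument and uses none of these results.

The threshold $\tau_n$ is Blinovsky's zero-rate threshold for list decoding \cite{blinovsky}. See \cite{gn} for the average-radius notion. We claim no new bounds on codes.

The privacy lower bounds use the product form of transcript probabilities, as in \cite{mmprtv,dr}. Theorem~\ref{thm:strong} is in the spirit of the bounds for locally private selection \cite{ullman}. The Fourier step in Theorem~\ref{thm:dp} is akin to noise stability bounds for locality-sensitive hashing \cite{owz}.

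\subsection{Paper Organization}

Section~\ref{sec:pre} collects facts on codes and disjointness, and defines gap search. Section~\ref{sec:gap} solves gap search, and Section~\ref{sec:ls} applies the solution to least squares. Section~\ref{sec:dp} treats privacy, and Section~\ref{sec:con} concludes. The longer proofs are in the appendices.

\section{Preliminaries}\label{sec:pre}

\subsection{List-Decodable Codes}

For points $c_1,\dots,c_n$ of a finite metric space $(X,d)$, put
\[
\rad(c_1,\dots,c_n)=\min_{x\in X}\frac1n\sum_{j=1}^nd(x,c_j).
\]
A subset of $X$ is an \emph{$(n,r)$-code} if any $n$ distinct points of it have $\rad>r$. Such a set is also called average-radius list-decodable with radius $r$ and list size $n-1$. Let $A_n(X,r)$ be the largest size of an $(n,r)$-code. For the Hamming cube this is $A_n(m,r)$.

On the cube the minimum is attained by a coordinatewise majority. If $b_k$ of the $n$ points have a one in coordinate $k$, then
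\begin{equation}\label{eq:rad}
\rad(c_1,\dots,c_n)=\frac1n\sum_{k=1}^m\min\{b_k,n-b_k\}.
\end{equation}
Let $\tau_n(p)=\frac1n\E\min\{b,n-b\}$ for $b\sim\mathrm{Bin}(n,p)$, and let $\tau_n=\tau_n(1/2)$. Thus $\tau_2=\tau_3=1/4$ and $\tau_4=\tau_5=5/16$. The function $\tau_n(p)$ is the Bernstein polynomial of a concave function, so it is concave. It is also symmetric about $1/2$. Hence $\tau_n(p)\le\tau_n$.

Let $\Vol(r)$ be the size of a Hamming ball of radius $r$. For fixed $0<\delta<1/2$ we have $2^{(H(\delta)-o(1))m}\le\Vol(\delta m)\le2^{H(\delta)m}$. The following estimates are standard.

\begin{lemma}\label{lem:codes}
Let $0<\delta<1/2$ and $A=A_n(m,\delta m)$.
\begin{itemize}
\item[(i)] $\frac1{4n}2^{(1-\frac n{n-1}H(\delta))m}\le A\le(n-1)2^m/\Vol(\delta m)$.
\item[(ii)] If $\delta<\tau_n$, then $A\ge\frac1{4n}\exp\big(8(\tau_n-\delta)^2m/(n-1)\big)$.
\item[(iii)] If $\delta>\tau_n$, then $A\le\binom n2\delta/(\delta-\tau_n)$.
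\end{itemize}
\end{lemma}

\begin{proof}
A ball of radius $\delta m$ contains at most $n-1$ codewords. Double counting gives the upper bound in (i).

Let $\beta$ be the probability that $n$ independent uniform points have $\rad\le\delta m$. Draw $N=\lfloor\beta^{-1/(n-1)}\rfloor$ such points. The expected number of $n$-sets of indices with $\rad\le\delta m$ is $\binom Nn\beta\le N/2$. Fix an outcome with at most $N/2$ of them, and delete one index from each. No point now occurs $n$ times, so $A\ge N/(2n)\ge\beta^{-1/(n-1)}/(4n)$. A union bound over $x$ gives $\beta\le2^{m-nm(1-H(\delta))}$, which completes (i). For $\delta<\tau_n$, Hoeffding's inequality applied to \eqref{eq:rad} gives $\beta\le\exp(-8(\tau_n-\delta)^2m)$, which proves (ii).

Finally, draw $n$ independent uniform words from a code of size $A$. By \eqref{eq:rad}, their expected radius is at most $\tau_nm$. They are distinct with probability at least $1-\binom n2/A$. Hence $\delta(1-\binom n2/A)\le\tau_n$, which is (iii).
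\end{proof}

\subsection{Unique Disjointness}

In unique disjointness, $n$ players hold subsets of $\{1,\dots,M\}$. Either the sets are pairwise disjoint, or they have exactly one common element and are otherwise pairwise disjoint. The players must decide which case holds.

\begin{lemma}[\cite{gronemeier,jayram}]\label{lem:disj}
Every randomized protocol for unique disjointness with error at most $1/3$ uses $\Omega(M/n)$ bits, even if every bit is heard by all players.
\end{lemma}

\subsection{Gap Search and Packings}

Let $V_1,\dots,V_n$ be sets of size at most $2^\ell$, where $\ell\ge1$. Fix public sets
\[
\emptyset\ne\cP\subseteq\cQ\subseteq V_1\times\dots\times V_n .
\]
We think of the tuples in $\cP$ as perfect and of those in $\cQ$ as acceptable.

\medskip
\noindent{\bf Gap Search.} Node $i$ holds an arbitrary set $U_i\subseteq V_i$. Put $U=U_1\times\dots\times U_n$. The network must either return a tuple in $\cQ\cap U$, or return {\sf none}. The answer {\sf none} is allowed only if $\cP\cap U=\emptyset$.
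\medskip

A \emph{packing} is a list $y^1,\dots,y^k$ of members of $\cP$, with repetitions allowed, such that
\[
(y_1^{j_1},\dots,y_n^{j_n})\notin\cQ\quad\text{whenever }j_1,\dots,j_n\text{ are pairwise distinct}.
\]
The \emph{packing number} $M$ is the greatest length of a packing. It is finite because no tuple can occur $n$ times, and $M\ge n-1$. A packing is what we mean by an embedded instance of unique disjointness.

Our algorithm measures progress by a matching number. A \emph{card} is a set of pairs $(i,v)$ with $v\in V_i$. We use the cards
\[
\langle i,v\rangle=\{(i,v)\},\qquad y_{\ge i}=\{(k,y_k):i\le k\le n\}\quad(y\in\cP,\ 1\le i\le n+1).
\]
A \emph{hand} is a finite multiset of cards, and $+$ denotes union of multisets. A \emph{team} consists of $n$ cards that can be ordered so that the $k$th contains a pair $(k,v_k)$, with $(v_1,\dots,v_n)\in\cQ$. Put
\[
h=\lceil M/n\rceil,\qquad B=2nh,\qquad \eta=\frac1{4n^2}.
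\]
Let $\nu(T)$ be the minimum of $h$ and the largest number of disjoint teams in the hand $T$.

\begin{lemma}\label{lem:cards}
For every hand $T$ and all cards $c,c'$, the following hold.
\begin{itemize}
\item[(i)] $0\le\nu(T+c)-\nu(T)\le1$, and the difference is zero if $c$ is empty.
\item[(ii)] $\nu(T+(c\cup c'))-\nu(T+c')\le\nu(T+c)-\nu(T)$.
\item[(iii)] $\nu(y^1_{\ge1}+\dots+y^B_{\ge1})=h$ for all $y^1,\dots,y^B\in\cP$.
\end{itemize}
\end{lemma}

\begin{proof}
In a family of disjoint teams, a card is used at most once, and through only one of its pairs. This gives (i), and also
\[
\nu(T+(c\cup c'))=\max\{\nu(T+c),\nu(T+c')\}.
\]
Both terms on the right are at least $\nu(T)$, so (ii) follows. For (iii), any $M+1$ of the cards contain a team, by the definition of $M$. Since $B\ge M+nh$, we can remove $h$ teams one after another.
\end{proof}

\section{Distributed Gap Search}\label{sec:gap}

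\subsection{The Algorithm}

The nodes maintain a public set $\cZ\subseteq\cP$ of candidates, which always contains $\cP\cap U$. Let $z^1,\dots,z^B$ be independent uniform members of $\cZ$. For $1\le i\le n$ and $1\le b\le B$, form the random hand
\[
W_{i,b}=\sum_{j<b}z^j_{\ge i+1}+\sum_{j>b}z^j_{\ge i},
\]
which leaves out the $b$th sample. For a hand $T$ and an option $v\in V_i$, define
\begin{equation}\label{eq:gain}
\Psi_i(T)=\frac1B\sum_{b=1}^B\E\,\nu(T+W_{i,b}),\qquad
g_i(v\mid T)=\Psi_i(T+\langle i,v\rangle)-\Psi_i(T).
\end{equation}
We call $g_i(v\mid T)$ the \emph{gain} of $v$. The samples occur only inside expectations. Every node can therefore compute all gains from $\cZ$ and $T$, without coins.

\begin{algorithm}[H]
\caption{{\sf DistributedGapSearch}}\label{alg:gap}
\begin{algorithmic}[1]
\REQUIRE Node $i$ holds $U_i\subseteq V_i$. The sets $\cP\subseteq\cQ$ are public.
\ENSURE A tuple in $\cQ\cap U$, or a valid answer {\sf none}.
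\STATE Set $\cZ\leftarrow\cP$.
\WHILE{$\cZ\neq\emptyset$}
\STATE Start a phase with the empty hand $T$.
\FOR{$i=1,\dots,n$}
\STATE As long as some $v\in U_i$ has $g_i(v\mid T)\ge\eta$, node $i$ adds $\langle i,v\rangle$ to $T$ for the first such $v$.
\STATE Node $i$ broadcasts the cards it added. Let $T_i$ be the current hand.
\ENDFOR
\STATE If $T_n$ contains a team, {\bf return} the tuple of the first one.
\STATE Delete from $\cZ$ every $z$ such that $g_i(z_i\mid T_i)\ge\eta$ for some $i$, with all gains computed before any deletion.
\ENDWHILE
\RETURN {\sf none}.
\end{algorithmic}
\end{algorithm}

The idea is that a random sample of $B$ candidates always contains many teams. Each node in turn tries to make its own coordinate of the sample unnecessary, by announcing options that it really holds. If all nodes succeed, the announced options contain a team by themselves. If node $i$ fails, many candidates have an $i$th coordinate that would still help. Node $i$ has stopped, so it holds none of these coordinates, and those candidates can be deleted.

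\begin{theorem}\label{thm:gap}
Consider any gap search problem with $n\ge2$ nodes, $|V_i|\le2^\ell$ and packing number $M$, on any connected graph.
\begin{itemize}
\item[(i)] Algorithm~\ref{alg:gap} solves it deterministically in at most $1+4n^2\ln|\cP|$ phases. In a phase, each node makes one broadcast of at most $8nM$ options. In total there are $O(n^4\ell)$ broadcasts, and the cost is $O(n^6\ell^2M)$.
\item[(ii)] Every randomized algorithm for it has cost $\Omega(M/n)$, even if every bit is heard by all nodes.
\end{itemize}
\end{theorem}

\subsection{Arbitrary Objectives}

Theorem~\ref{thm:gap} assumes no symmetry or geometry. It therefore applies to every objective that depends on one option from each node.

\begin{corollary}\label{cor:derand}
Let $J:V_1\times\dots\times V_n\to\mathbb R$ be public, and let $\alpha:\mathbb R\to\mathbb R$ be nondecreasing with $\alpha(t)\ge t$. Suppose the nodes hold arbitrary nonempty sets $U_i\subseteq V_i$ and must find $v\in U$ with $J(v)\le\alpha(\min_UJ)$. Then the optimal deterministic and randomized costs differ by at most a factor polynomial in $n$ and $\ell$.
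\end{corollary}

One instance is welfare maximization with XOS valuations of bounded precision, where $U_i$ is the set of additive clauses of bidder $i$. Theorem~\ref{thm:gap} and Corollary~\ref{cor:derand} are proved in Appendices A and B.

\section{Distributed Least Squares Solvers}\label{sec:ls}

\subsection{The Algorithm and Its Optimality}

We work in a more general setting. Let $(X,d)$ be a finite metric space with integer distances and diameter $D\ge1$. Node $i$ holds a function $F_i:X\to\{0,\dots,D\}$ with $|F_i(x)-F_i(y)|\le d(x,y)$. Any integer-valued $1$-Lipschitz function has this form after its minimum is subtracted. Put $L=\frac1n\sum_iF_i$ and $L^*=\min_XL$. Problem \eqref{eq:res} is the case $X=\{0,1\}^m$, $F_i=d(\cdot,S_i)$.

Let $V_i=X\times\{0,\dots,D\}$, and let $U_i=\{(c,F_i(c)):c\in X\}$ be the graph of $F_i$. For an integer $t\ge0$, define
\begin{align*}
\cP_t&=\Big\{\big((c,a_1),\dots,(c,a_n)\big):\ \sum_ia_i\le t\Big\},\\
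\cQ_t&=\Big\{\big((c_1,a_1),\dots,(c_n,a_n)\big):\ \sum_ia_i+n\rad(c_1,\dots,c_n)\le t+nr\Big\}.
\end{align*}
Clearly $\emptyset\neq\cP_t\subseteq\cQ_t$.

\begin{algorithm}[H]
\caption{{\sf DistributedLeastSquares}}\label{alg:ls}
\begin{algorithmic}[1]
\REQUIRE Node $i$ holds $F_i$. The error $r\ge0$ is public.
\ENSURE A point $x$ with $L(x)\le L^*+r$.
\STATE Set $t_-\leftarrow-1$ and $t_+\leftarrow nD$. Let $x$ be a fixed point of $X$.
\WHILE{$t_+-t_->1$}
\STATE Set $t\leftarrow\lfloor(t_-+t_+)/2\rfloor$ and run {\sf DistributedGapSearch} on $(\cP_t,\cQ_t)$.
\STATE If it returns {\sf none}, set $t_-\leftarrow t$.
\STATE If it returns $((c_i,a_i))_{i}$, set $t_+\leftarrow t$ and let $x$ minimize $\sum_id(x,c_i)$.
\ENDWHILE
\RETURN $x$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:ls}
Let $(X,d)$ be as above, let $n\ge2$ and $r\ge0$, and let the graph be connected. Put $A=A_n(X,r)$ and $\ell=\lceil\log_2(|X|(D+1))\rceil$.
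\begin{itemize}
\item[(i)] Algorithm~\ref{alg:ls} deterministically finds $x$ with $L(x)\le L^*+r$. It makes $O(n^4\ell\log(nD))$ broadcasts and has cost $O\big(n^7\ell^2\log(nD)\,A\big)$.
\item[(ii)] Every randomized algorithm for this task has cost $\Omega\big(A/(n^2\ell)\big)$. This holds even if it only has to succeed when $F_i=d(\cdot,S_i)$ and $\bigcap_iS_i\ne\emptyset$.
\end{itemize}
In particular, an $r$-approximate least squares solution of a Boolean system costs $A_n(m,r)$ bits, up to factors polynomial in $n$ and $m$.
\end{theorem}

The proof is in Appendix C. One consequence is that, up to polynomial factors, unsatisfiable systems need no more communication than satisfiable ones.

\medskip
\noindent{\bf Example 1.} The lifting in \cite{qi} sends assignments to the unit vectors of $\mathbb R^{2^m}$, which are equidistant. Least squares over these vectors amounts to using the discrete metric on $\{0,1\}^m$, so that $L(x)$ is the fraction of violated equations. Any $n$ distinct points then have radius $1-1/n$. Hence $A=2^m$ for every $r<1-1/n$, and in that geometry approximation saves at most a polynomial factor.

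\subsection{Exponents and a Phase Transition}

In the Hamming geometry, approximation does help. The next result follows by combining Theorem~\ref{thm:ls} with Lemma~\ref{lem:codes}, and noting that $\rad(c_1,c_2)=d(c_1,c_2)/2$.

\begin{theorem}\label{thm:exp}
Fix $0<\delta<1/2$ and let $m\to\infty$. Let $C$ be the optimal cost, deterministic or randomized, of finding a $\delta m$-approximate least squares solution on a connected graph with $n\ge2$ nodes.
\begin{itemize}
\item[(i)] If $n=2$, then $C$ is within a factor $m^{O(1)}$ of the largest size of a binary code of length $m$ with minimum distance greater than $2\delta m$.
\item[(ii)] If $n$ is fixed, then $C=2^{\Omega(m)}$ for $\delta<\tau_n$, and $C=O(m^2\log m)$ for $\delta>\tau_n$.
\item[(iii)] If $n\to\infty$ and $\log n=o(m)$, then $C=2^{(1-H(\delta)+o(1))m}$.
\end{itemize}
\end{theorem}

\begin{remark}
The threshold $\tau_n$ is the accuracy that convex relaxation guarantees. Let $p\in[0,1]^m$ and $p_i\in\operatorname{conv}S_i$ minimize $\frac1n\sum_i\|p-p_i\|_1$. The minimum is at most $L^*$. Let the nodes independently draw $s_i\in S_i$ with mean $p_i$, and let $x$ be the coordinatewise majority. In coordinate $k$, couple the $n$ bits with independent bits of mean $p(k)$, so that $\sum_i|p_i(k)-p(k)|$ of them differ on average. Then \eqref{eq:rad} gives $\E L(x)\le L^*+\tau_nm$. By Theorem~\ref{thm:exp}(ii), any smaller constant in place of $\tau_n$ requires exponential communication.
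\end{remark}

\section{Differentially Private Least Squares Solvers}\label{sec:dp}

We now allow unlimited communication and ask how many nodes are needed. Privacy is always required on all systems, even when accuracy is required only on some of them.

\subsection{Protecting Single Solutions}

For communication, satisfiable systems are already the hardest case. For privacy in the sense of \cite{qi}, they are exponentially easier than systems with a small positive residual.

\begin{theorem}\label{thm:dp}
Fix $0<\delta<1/2$.
\begin{itemize}
\item[(i)] Let $\epsilon>0$ and $n\ge5m/(\delta\tanh(\epsilon/4))^2$. Then there is an $\epsilon$-private algorithm that finds a $\delta m$-approximate least squares solution of every satisfiable system.
\item[(ii)] For every $\rho_0>0$ there is $c=c(\delta,\rho_0)>0$ such that the following holds for all large $m$. If $\epsilon\le cm$ and $n\le2^{cm}$, then no $\epsilon$-private algorithm finds a $\delta m$-approximate least squares solution of every system with $L^*\le\rho_0m$.
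\end{itemize}
\end{theorem}

\subsection{Protecting Whole Equations}

Under strong privacy, the exponent of Theorem~\ref{thm:exp}(iii) reappears as the exponent of the network size.

\begin{theorem}\label{thm:strong}
Fix $0<\delta<1/2$, $\epsilon>0$ and $\gamma>0$, and let $m$ be large.
\begin{itemize}
\item[(i)] If $n\ge2^{(1-H(\delta)+\gamma)m}$, then there is a strongly $\epsilon$-private algorithm that finds a $\delta m$-approximate least squares solution of every system.
\item[(ii)] If $n\le2^{(1-H(\delta)-\gamma)m}$, then no strongly $\epsilon$-private algorithm does so, even for satisfiable systems only.
\end{itemize}
\end{theorem}

Both lower bounds allow any number of rounds of interaction. Strong privacy implies privacy, so for fixed $\epsilon$ and $\delta$ the number of nodes needed by $\epsilon$-private algorithms on general systems is $2^{\Theta(m)}$. The proofs are in Appendices D and E.

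\section{Conclusions}\label{sec:con}

With unrestricted local computation, the communication cost of approximate least squares for Boolean equations is the size of an optimal list-decodable code, up to polynomial factors. The reason is that unique disjointness is the only obstacle to gap search. Under differential privacy, general systems require exponentially many nodes.

Several questions remain. For fixed $n$ and $\delta<\tau_n$, we have identified the exponent with a coding rate but have not evaluated that rate. We have not optimized the polynomial factors, which hide all dependence on the topology. Finally, the exact exponent of the network size under the weaker notion of privacy is not determined here.

\section*{Appendices}

\subsection*{A. Proof of Theorem \ref{thm:gap}}

\noindent{\it Correctness.} Every card in $T_n$ has the form $\langle i,v\rangle$ with $v\in U_i$. A team in $T_n$ therefore gives a tuple in $\cQ\cap U$. When node $i$ stops, every $v\in U_i$ has $g_i(v\mid T_i)<\eta$. Thus no member of $\cP\cap U$ is ever deleted, and the answer {\sf none} is valid.

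\medskip
\noindent{\it Message length.} The function $\Psi_i$ takes values in $[0,h]$, and each card added by node $i$ raises it by at least $\eta$. Since $M\ge n-1$, we have $h\le(M+n-1)/n\le2M/n$. So node $i$ adds at most $h/\eta\le8nM$ cards in a phase.

\medskip
\noindent{\it Number of phases.} Consider a phase that ends with $\nu(T_n)=0$. Let $\beta_i$ be the fraction of $z\in\cZ$ with $g_i(z_i\mid T_i)\ge\eta$. Let $T_0$ be the empty hand, and define
\[
\Phi_i=\E\,\nu\Big(T_{i-1}+\sum_{b=1}^Bz^b_{\ge i}\Big),\qquad i=1,\dots,n+1 .
\]
The hands $T_i$ are fixed by $\cZ$ and the inputs, and the expectation is over the samples only. Lemma~\ref{lem:cards}(iii) gives $\Phi_1=h$. The cards $z^b_{\ge n+1}$ are empty, so $\Phi_{n+1}=\nu(T_n)=0$.

We pass from $\Phi_i$ to $\Phi_{i+1}$ in two stages. First replace $T_{i-1}$ by $T_i$, which does not decrease $\nu$. Then replace $z^b_{\ge i}$ by $z^b_{\ge i+1}$ for $b=1,\dots,B$ in turn. At step $b$, the other cards form the hand $T_i+W_{i,b}$. Since $z^b_{\ge i}=\langle i,z^b_i\rangle\cup z^b_{\ge i+1}$, Lemma~\ref{lem:cards}(ii) bounds the loss at this step by
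\[
\nu\big(T_i+W_{i,b}+\langle i,z^b_i\rangle\big)-\nu(T_i+W_{i,b}).
\]
The sample $z^b$ is uniform on $\cZ$ and independent of $W_{i,b}$. Summing over $b$, taking expectations and using \eqref{eq:gain}, we get
\[
\Phi_i-\Phi_{i+1}\le\frac B{|\cZ|}\sum_{z\in\cZ}g_i(z_i\mid T_i)\le B(\eta+\beta_i),
\]
where the last step uses $g_i\le1$. Summing over $i$ gives $h\le B(n\eta+\sum_i\beta_i)$. Therefore
\[
\sum_{i=1}^n\beta_i\ge\frac1{2n}-\frac1{4n}=n\eta .
\]
Some $\beta_i$ is at least $\eta$, so the phase deletes at least a fraction $\eta$ of $\cZ$. After $k$ such phases, $|\cZ|\le e^{-\eta k}|\cP|$. Another phase can start only if $k\le4n^2\ln|\cP|$.

As $\ln|\cP|\le n\ell$, there are $O(n^3\ell)$ phases. Each has $n$ broadcasts of $O(nM\ell)$ bits, and each broadcast crosses $n-1$ links. This proves (i).

\medskip
\noindent{\it Lower bound.} Let $y^1,\dots,y^M$ be a packing. Given an instance $I_1,\dots,I_n$ of unique disjointness on $\{1,\dots,M\}$, put $U_i=\{y^j_i:j\in I_i\}$. If $j$ lies in every $I_i$, then $y^j\in\cP\cap U$, and {\sf none} is not allowed. If the sets are pairwise disjoint, every tuple in $U$ can be written with pairwise distinct indices. Then $\cQ\cap U=\emptyset$, and {\sf none} is the only valid answer. Lemma~\ref{lem:disj} gives (ii). \hfill$\square$

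\subsection*{B. Proof of Corollary \ref{cor:derand}}

Let $C\ge1$ be the randomized cost. For each value $t$ of $J$, consider gap search with $\cP=\{J\le t\}$ and $\cQ=\{J\le\alpha(t)\}$. It can be solved as follows. The nodes announce whether their sets are empty, and return {\sf none} if one is. Otherwise they run the given algorithm, and return its output if it lies in $\cQ$ and {\sf none} if it does not. This is valid because $\alpha$ is nondecreasing. By Theorem~\ref{thm:gap}(ii), all these problems have packing number $O(n(C+n))$.

Now run Algorithm~\ref{alg:gap} within a binary search over the at most $2^{n\ell}$ values of $J$. At the largest value it must return a tuple. After $O(n\ell)$ calls we have a value $t$ at which it returns a tuple $v$, such that $t$ is the least value or the preceding value gave {\sf none}. Then $\min_UJ\ge t$, so $J(v)\le\alpha(t)\le\alpha(\min_UJ)$. Theorem~\ref{thm:gap}(i) bounds the cost. \hfill$\square$

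\subsection*{C. Proof of Theorem \ref{thm:ls}}

\noindent{\it Correctness.} We show that $nL^*>t_-$ and $nL(x)\le t_++nr$ hold throughout. Both hold at the start. The answer {\sf none} means that no $c$ has $\sum_iF_i(c)\le t$, so $nL^*>t$. If a tuple is returned, then $a_i=F_i(c_i)$, and the Lipschitz property gives
\[
nL(x)\le\sum_i\big(a_i+d(x,c_i)\big)\le t+nr.
\]
At the end $t_+=t_-+1$. Since $nL^*$ is an integer, $nL^*\ge t_+$. Hence $L(x)\le L^*+r$.

\medskip
\noindent{\it Cost.} We show that $(\cP_t,\cQ_t)$ has packing number at most $(n-1)A$. Write the members of a packing as $y^j=((c^j,a^j_1),\dots,(c^j,a^j_n))$. Suppose that $n$ of them, numbered $1,\dots,n$, satisfy $\rad(c^1,\dots,c^n)\le r$. With superscripts read modulo $n$,
\[
\sum_{k=1}^n\sum_{i=1}^na_i^{i+k}=\sum_{j=1}^n\sum_{i=1}^na^j_i\le nt .
\]
So some shift $k$ has $\sum_ia_i^{i+k}\le t$. The radius is symmetric in its arguments, so $(y_1^{1+k},\dots,y_n^{n+k})\in\cQ_t$. This contradicts the definition of a packing.

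It follows that no point occurs $n$ times among the $c^j$, and that the distinct points form an $(n,r)$-code. The packing thus has length at most $(n-1)A$. There are $O(\log(nD))$ calls to Algorithm~\ref{alg:gap}, so Theorem~\ref{thm:gap}(i) gives (i).

\medskip
\noindent{\it Lower bound.} Suppose an algorithm has cost $C\ge1$. Identify $\{1,\dots,A\}$ with a largest $(n,r)$-code, and regard an instance of unique disjointness as subsets $S_1,\dots,S_n$ of this code. The nodes first announce whether their sets are empty, and answer ``disjoint'' if one is. Otherwise they run the algorithm on $F_i=d(\cdot,S_i)$ for at most $C$ bits. If it outputs a point $x$, each node announces $F_i(x)$. They answer ``intersecting'' exactly when there is an output and $L(x)\le r$.

If the sets have a common element, then $L^*=0$, and the answer is correct with probability at least $2/3$. If they are pairwise disjoint, then the nearest points to $x$ in $S_1,\dots,S_n$ are $n$ distinct codewords. So $L(x)>r$ for every $x$, and the answer is always correct. Lemma~\ref{lem:disj} gives $C+O(n\ell)=\Omega(A/n)$, which implies (ii). \hfill$\square$

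\subsection*{D. Proof of Theorems \ref{thm:dp}(i) and \ref{thm:strong}(i)}

\noindent{\it Theorem \ref{thm:dp}(i).} Put $\theta=\tanh(\epsilon/4)$. Each node broadcasts the indicator vector of $S_i$, with every bit flipped independently with probability $(1-\theta)/2$. Adjacent sets differ in two bits, and $(1+\theta)/(1-\theta)=e^{\epsilon/2}$. So the algorithm is $\epsilon$-private.

Let $N_x$ be the number of ones reported at $x$, and output a maximizer of $N_x$. If $x$ violates $v(x)$ equations, then $\E N_x=n(1+\theta)/2-\theta v(x)$. By Hoeffding's inequality, all $N_x$ are within $\theta\delta n/2$ of their means, except with probability at most $2^{m+1}e^{-\theta^2\delta^2n/2}\le1/3$. Some point violates no equation, so in this event the output has $v(x)\le\delta n$. Hence $L(x)\le\delta m$.

\medskip
\noindent{\it Theorem \ref{thm:strong}(i).} Choose $0<\beta<\delta$ with $H(\delta-\beta)>H(\delta)-\gamma/2$. A random choice gives a set $\mathcal C$ of $N\le2^{(1-H(\delta-\beta)+o(1))m}$ points such that every assignment is within distance $(\delta-\beta)m$ of $\mathcal C$. Then $\min_{\mathcal C}L\le L^*+(\delta-\beta)m$, and $n/N\ge2^{\gamma m/3}$ for large $m$.

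Put $\theta=\tanh(\epsilon/2)$. Node $i$ picks a uniform $c\in\mathcal C$. It broadcasts $c$ and a bit that equals one with probability $(1-\theta)/2+\theta\,d(c,S_i)/m$. This probability lies between $(1-\theta)/2$ and $(1+\theta)/2$, so the algorithm is strongly $\epsilon$-private.

Let $N_c$ count the messages $(c,1)$, and output a minimizer of $N_c$. We have
\[
\E N_c=\frac nN\Big(\frac{1-\theta}2+\frac{\theta L(c)}m\Big)\le\frac nN .
\]
By Bernstein's inequality, all $N_c$ are within $\theta\beta n/(2N)$ of their means, except with probability at most $2Ne^{-\theta^2\beta^2n/(12N)}=o(1)$. In this event the output has residual at most $\min_{\mathcal C}L+\beta m\le L^*+\delta m$. \hfill$\square$

\subsection*{E. Proof of Theorems \ref{thm:dp}(ii) and \ref{thm:strong}(ii)}

Fix constants $\rho\ge0$ and $\tau$ with $\rho+\delta<\tau<1/2$, and let $1\le K\le2^m$ be an integer. We compare two laws on systems.
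\begin{itemize}
\item Under the null law $\Prob_0$, the sets $S_i$ are independent uniform $K$-subsets of $\{0,1\}^m$.
\item Under the planted law $\Prob$, a uniform point $z$ is drawn first. Independently for each $i$, a point $s_i$ is obtained by flipping each bit of $z$ with probability $\rho$. Then $S_i$ is a uniform $K$-subset containing $s_i$.
\end{itemize}
Let $q$ be the law of $s_i\oplus z$. Given $z$, the planted set has density
\[
w_z(S)=\frac{2^m}K\sum_{s\in S}q(s\oplus z)
\]
with respect to the uniform law on $K$-subsets. Note that $\E_zw_z(S)=1$, where $\E_z$ averages over uniform $z$.

Fix an $\epsilon$-private algorithm, with transcript $\Pi$ and output $x=x(\Pi)$. The messages of a node depend only on its input, its private coins and the earlier transcript. So the probability of a transcript $\pi$ factors as $\prod_ip_{i,\pi}(S_i)$. Only transcripts with $\Prob_0(\pi)>0$ occur under either law. Under $\Prob_0$ and given $\Pi=\pi$, the sets $S_i$ are independent, with densities $\bar p_i=p_{i,\pi}/\E_0\,p_{i,\pi}(S_i)$. Privacy says that $\bar p_i$ changes by a factor of at most $e^\epsilon$ when one element is replaced. Define the following functions, which depend on $\Pi$:
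\[
\lambda_i(s)=\frac{2^m}K\,\Prob_0(s\in S_i\mid\Pi),\qquad
\mu_i(z)=\E_0[w_z(S_i)\mid\Pi]=\sum_sq(s\oplus z)\lambda_i(s).
\]
Both have mean one over the cube.

The number $\lambda_i(s)$ is the mean of $\bar p_i$ over the $K$-subsets containing $s$. A uniform such subset is obtained from a uniform $K$-subset by replacing a random element with $s$, unless $s$ is already present. Therefore
\begin{equation}\label{eq:bounded}
e^{-\epsilon}\le\lambda_i\le e^\epsilon,\qquad e^{-\epsilon}\le\mu_i\le e^\epsilon .
\end{equation}
Put $\xi=\max_i\E_0\E_z(\mu_i(z)-1)^2$.

\begin{lemma}\label{lem:plant}
For every node $i$,
\begin{equation}\label{eq:plant}
\Prob\big(d(x,S_i)\le\tau m\big)\le e^\epsilon K\,2^{-(1-H(\tau))m}+\sqrt{2e^{3\epsilon}n\xi}.
\end{equation}
If the right side tends to zero as $m\to\infty$, then so does $\Prob(L(x)\le L^*+\delta m)$.
\end{lemma}

\begin{proof}
Let $\mathcal E$ be the event in \eqref{eq:plant}. It depends only on $(\Pi,S_i)$. Put $\Lambda_z=\prod_{j\ne i}\mu_j(z)$. By conditional independence,
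\[
\Prob(\mathcal E)=\E_z\E_0\big[1_{\mathcal E}\,w_z(S_i)\Lambda_z\big]
\le\Prob_0(\mathcal E)+\E_z\E_0\big[\mu_i(z)\,|\Lambda_z-1|\big].
\]
Condition on $\Pi$ and take a union bound over the ball around $x$. By \eqref{eq:bounded}, this gives $\Prob_0(\mathcal E)\le e^\epsilon K2^{-m}\Vol(\tau m)$, which accounts for the first term of \eqref{eq:plant}.

For each $z$, the function $\Lambda_z$ has mean one under $\Prob_0$. Pinsker's inequality gives $\E_0|\Lambda_z-1|\le(2\E_0[-\ln\Lambda_z])^{1/2}$. For $\mu\ge e^{-\epsilon}$ we have
\[
-\ln\mu\le1/\mu-1\le(1-\mu)+e^\epsilon(\mu-1)^2 .
\]
Hence $\E_z\E_0[-\ln\Lambda_z]\le e^\epsilon n\xi$. Jensen's inequality and $\mu_i\le e^\epsilon$ now give \eqref{eq:plant}.

If the right side of \eqref{eq:plant} tends to zero, so does the expected fraction of nodes with $d(x,S_i)\le\tau m$. Thus $L(x)\ge(\tau-o(1))m$ with probability $1-o(1)$. On the other hand, $L^*\le\frac1n\sum_id(z,s_i)$, and this average has mean $\rho m$ and variance at most $m$. So
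\begin{equation}\label{eq:opt}
L^*\le(\rho+o(1))m\quad\text{with probability }1-o(1).
\end{equation}
The last claim follows because $\tau>\rho+\delta$.
\end{proof}

It remains to bound $\xi$. For $u\in\{0,1\}^m$, let $\chi_u(s)=(-1)^{u\cdot s}$ and $\psi_u(S)=\frac1K\sum_{s\in S}\chi_u(s)$. The Fourier coefficients of $\lambda_i$ are
\[
\widehat\lambda_i(u)=2^{-m}\sum_s\lambda_i(s)\chi_u(s)=\E_0[\psi_u(S_i)\mid\Pi].
\]
Convolution with $q$ multiplies the coefficient at $u$ by $(1-2\rho)^{|u|}$, where $|u|$ is the Hamming weight. Hence
\begin{equation}\label{eq:fourier}
\E_z(\mu_i(z)-1)^2=\sum_{u\ne0}(1-2\rho)^{2|u|}\,\widehat\lambda_i(u)^2 .
\end{equation}
For $u\ne0$, the value $\psi_u(S_i)$ is the mean of $K$ signs drawn without replacement from a balanced population. So $\E_0\psi_u^2\le1/K$.

\medskip
\noindent{\it Theorem \ref{thm:dp}(ii).} Choose $0<\rho<\min\{\rho_0,1/2-\delta\}$ and $\tau\in(\rho+\delta,1/2)$. Put $\zeta=(1-H(\tau))/2$ and $K=\lceil2^{\zeta m}\rceil$. Let $\kappa\in(0,1/2)$ satisfy $H(\kappa)=\zeta/2$.

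We split the sum \eqref{eq:fourier} at weight $\kappa m$. For the low weights, Jensen's inequality gives $\E_0\widehat\lambda_i(u)^2\le1/K$. For the high weights, Parseval's identity and \eqref{eq:bounded} give $\sum_u\widehat\lambda_i(u)^2\le e^\epsilon$. Therefore
\[
\xi\le\frac{\Vol(\kappa m)}K+e^\epsilon(1-2\rho)^{2\kappa m}\le2^{-\zeta m/2}+e^\epsilon(1-2\rho)^{2\kappa m}.
\]
The first term of \eqref{eq:plant} is at most $2e^\epsilon2^{-\zeta m}$. If $c$ is small enough, the right side of \eqref{eq:plant} therefore tends to zero uniformly over $\epsilon\le cm$ and $n\le2^{cm}$. By Lemma~\ref{lem:plant}, the algorithm succeeds on a planted system with probability $o(1)$. By \eqref{eq:opt}, a planted system has $L^*\le\rho_0m$ with probability $1-o(1)$. So the algorithm cannot succeed with probability $2/3$ on all such systems.

\medskip
\noindent{\it Theorem \ref{thm:strong}(ii).} We may assume $\gamma<1-H(\delta)$, since $n\ge2$. Take $\rho=0$, so that every planted system is satisfiable. Choose $\tau\in(\delta,1/2)$ with $H(\tau)<H(\delta)+\gamma/4$, and put $K=\lceil2^{(1-H(\delta)-\gamma/2)m}\rceil$.

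Translating $S$ by $a$ preserves the uniform law and multiplies $\psi_u\psi_v$ by $\chi_{u\oplus v}(a)$. So the functions $\psi_u$ are pairwise orthogonal under that law. Also, $\widehat\lambda_i(u)$ is the inner product of $\bar p_i$ and $\psi_u$. Strong privacy gives $\bar p_i\le e^\epsilon$, so $\bar p_i$ has squared norm at most $e^\epsilon$. Bessel's inequality yields $\sum_{u\ne0}\widehat\lambda_i(u)^2\le e^\epsilon/K$, and hence $\xi\le e^\epsilon/K$.

The right side of \eqref{eq:plant} is now at most $(2e^\epsilon+\sqrt2\,e^{2\epsilon})2^{-\gamma m/4}$, which tends to zero. Lemma~\ref{lem:plant} completes the proof. \hfill$\square$

\end{document}
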